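\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Optimal higher-order methods for difference of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal higher-order methods for DC minimization}
\institute{}
\maketitle

\begin{abstract}
A tensor method due to Necoara minimizes $f+\psi-g$, where the three terms are convex, $f$ has a Lipschitz $p$th derivative and $g$ has a Lipschitz $q$th derivative. Its convergence rate guarantees an $\epsilon$-stationary point after $\cO(\epsilon^{-(p+q+2)/(2\min(p,q))})$ evaluations of both $f$ and $g$. We determine the optimal dimension-free number of evaluations of each function. First, we give a method that evaluates $f$ only $\cO(\epsilon^{-(p+1)/p})$ times and $g$ only $\cO(\epsilon^{-(q+1)/q})$ times, under the same assumptions. Second, we show that the first count can be reduced further when $g$ has small curvature, without increasing the second. Third, we prove matching lower bounds for all randomized methods. The bounds agree up to factors depending only on $p$ and $q$, for all orders, Lipschitz constants and accuracies. As a special case we obtain the $p$th-order oracle complexity of smooth weakly convex minimization.
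\keywords{DC programming \and tensor methods \and oracle complexity \and lower bounds}
\end{abstract}

\section{Introduction}
We study the cost of finding stationary points of the difference of convex (DC) problem
\begin{equation}
\label{eq:problem}
\min_{x\in\rset^n} F(x):=f(x)+\psi(x)-g(x).
\end{equation}
Here $\psi$ is a known convex function, which may be nonsmooth or encode constraints. The convex functions $f$ and $g$ are accessed through two oracles, which return their derivatives up to orders $p\geq1$ and $q\geq1$. The derivatives of these orders are Lipschitz, with constants $L_p^f$ and $L_q^g$. We call a point $x$ \textit{$\epsilon$-stationary} if
\[
S_F(x):=\text{dist}\big(0,\nabla f(x)-\nabla g(x)+\partial\psi(x)\big)\leq\epsilon .
\]
A third derivative of $f$ may cost much more than a gradient of $g$, so we count the calls to the two oracles separately.

\medskip
\noindent The classical approach to \eqref{eq:problem} is DCA \cite{TaoLe:97,LePha:18}, which replaces $g$ by its linearization. For smooth terms it has the rate $\cO(k^{-1/2})$ in the gradient norm, and its worst case has been studied in detail \cite{AbbKle:24,RotPat:24,GraToi:26}. When $p=q=1$ and $L_1^g\ll L_1^f$, the objective is only mildly nonconvex. Accelerated proximal schemes then replace $L_1^f$ by $(L_1^fL_1^g)^{1/2}$ in the complexity, up to logarithms \cite{CarDuc:18,KonMel:19}, and first-order lower bounds of this form appear in \cite{ZhoGu:19}.

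\medskip
\noindent For a single nonconvex function with Lipschitz $p$th derivative, regularized Taylor methods need $\cO(\epsilon^{-(p+1)/p})$ calls \cite{NesPol:06,BiGaMa:17}, and this is optimal \cite{CarDuc:20}. For a convex function the exponent drops to $2(p+1)/(3p+1)$ when the initial objective gap is bounded; see \cite{DvuOst:24}, and \cite{JiLan:25} on removing logarithms from gradient norm bounds. Necoara \cite{Nec:24} brought tensor methods to problem \eqref{eq:problem}. His algorithm HO-DC calls both oracles at each iteration, and his global convergence theorem gives
\begin{equation}
\label{eq:old}
\min_{i\leq k}S_F(x_i)=\cO\Big(k^{-\frac{2\min(p,q)}{p+q+2}}\Big).
\end{equation}
The intermediate inequalities of \cite{Nec:24} already yield the better exponent $\min(p,q)/(\min(p,q)+1)$, which also appears in \cite{NabNec:24} for constrained problems. Even then, the term of lower order dictates the number of calls to both oracles. Separate counts have been studied for convex sums \cite{Lan:16,KamGas:20}. For nonconvex finite sums whose terms share one order and one Lipschitz constant, the optimal total count is obtained in \cite{WuZha:26}. \textit{We are not aware of earlier optimal separate bounds for \eqref{eq:problem} with higher-order oracles, nor of higher-order bounds with optimal dependence on the curvature of $g$.}

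\medskip
\noindent \textit{Contributions.} Let $\Delta$ bound the initial objective gap, and let $\rho\in[0,\infty]$ be a Lipschitz constant of $\nabla g$. For $q=1$ we take $\rho=L_1^g$. For $q\geq2$ the value $\rho=\infty$ is allowed, so nothing is assumed beyond \cite{Nec:24}. Define
\begin{equation}
\label{eq:ABW}
\cA=\frac{(L_p^f)^{1/p}\Delta}{\epsilon^{(p+1)/p}},\qquad
\cB=\frac{(L_q^g)^{1/q}\Delta}{\epsilon^{(q+1)/q}},\qquad
\cW=\frac{\rho\Delta}{\epsilon^2},\qquad
\theta=\frac{2p}{3p+1}.
\end{equation}
Our main result is that the optimal numbers of calls to $f$ and to $g$ are of order $1+\cN_f$ and $1+\cN_g$, where
\begin{equation}
\label{eq:main}
\cN_f=\min\big\{\cA,\;\cA^{\theta}(1+\cW)^{1-\theta}\big\},\qquad
\cN_g=\min\{\cB,\cW\},
\end{equation}
and that both are attained in the same run. It consists of three parts.

(i) We propose a \textit{lazy} algorithm, LHO-DC, which renews one Taylor model per iteration. It has the rate $\cO(k_f^{-p/(p+1)})$ in the number $k_f$ of calls to $f$ and, at the same time, the rate $\cO(k_g^{-q/(q+1)})$ in the number $k_g$ of calls to $g$. Its limit points are stationary (Theorem \ref{th:rate}).

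(ii) We propose a \textit{fast} algorithm, FHO-DC, for the case $\cA>1+\cW$. All its subproblems are convex, for any $p$ and $q$. Choosing between the two algorithms according to this inequality attains \eqref{eq:main} (Theorems \ref{th:fast} and \ref{th:upper}).

(iii) We prove that no randomized method improves either count by more than a constant factor, even if the other function is known completely (Theorem \ref{th:lower}). One family of hard functions covers the convex, the weakly convex and the general case.

\medskip
\noindent For example, take $p=3$ and $q=1$. The rate \eqref{eq:old} gives $\cO(\epsilon^{-3})$ evaluations of the third derivative of $f$. By (iii), any method that always calls both oracles together needs $\Omega(\epsilon^{-2})$ of them. LHO-DC needs $\cO(\epsilon^{-4/3})$. For a single function, $\cN_f$ gives the nonconvex exponent of \cite{BiGaMa:17,CarDuc:20} at $\rho=\infty$ and the convex exponent of \cite{DvuOst:24} at $\rho=0$. For $p=1$ it gives the square root dependence mentioned above.

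\section{Notations and preliminaries}
Vectors carry the Euclidean norm and multilinear maps the induced operator norm. For a symmetric form such as $D^p\phi(x)$, this norm equals $\max_{\|d\|\leq1}|D^p\phi(x)[d]^p|$. We write $\Pi_Q$ for the projection onto a closed convex set $Q$, and
\[
T_p^\phi(y;x)=\sum_{i=0}^p\frac1{i!}D^i\phi(x)[y-x]^i
\]
for the Taylor polynomial, whose gradient is always taken in $y$. In bounds written with $\cA,\cB,\cW$, the constants hidden by $\cO(\cdot)$ and $\Theta(\cdot)$ depend only on $p$ and $q$.

Suppose that $D^p\phi$ is $L$-Lipschitz on a convex set $Q$. Then, for $x,y\in Q$, the standard remainder estimates hold (see \cite{Nes:21}):
\begin{align}
\label{eq:tay0}
|\phi(y)-T_p^\phi(y;x)|&\leq\frac{L}{(p+1)!}\|y-x\|^{p+1},\\
\label{eq:tay1}
\|\nabla\phi(y)-\nabla T_p^\phi(y;x)\|&\leq\frac{L}{p!}\|y-x\|^{p}.
\end{align}
If $\phi$ is also convex and $M\geq pL$, then $T_p^\phi(\cdot;x)+\frac{M}{(p+1)!}\|\cdot-x\|^{p+1}$ is convex on $Q$ \cite{Nes:21}. We need this last fact only to identify convex subproblems. Finally, a proper lower semicontinuous $\mu$-strongly convex function $\Phi$ has a unique minimizer $z^*$, and with $\Phi^*=\Phi(z^*)$ we have
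\begin{equation}
\label{eq:growth}
\frac\mu2\|z-z^*\|^2\leq\Phi(z)-\Phi^*\qquad\forall z.
\end{equation}

\section{Lazy higher-order DC algorithm}
We work throughout in the setting of \cite{Nec:24}.
\begin{assumption}
\label{as:1}
The data of problem \eqref{eq:problem} satisfy:
\begin{enumerate}
\item $\psi$ is known, proper, lower semicontinuous and convex, with closed domain $Q$.
\item $f$ is convex on $Q$ and $p$ times continuously differentiable near $Q$, and $D^pf$ is Lipschitz on $Q$ with constant $L_p^f>0$.
\item $g$ is convex on $Q$ and $q$ times continuously differentiable near $Q$, and $D^qg$ is Lipschitz on $Q$ with constant $L_q^g>0$. We denote by $\rho\in[0,\infty]$ a Lipschitz constant of $\nabla g$ on $Q$, with $\rho=L_1^g$ if $q=1$.
\item $F$ attains its minimum $F^*$, and the starting point $x_0\in Q$ satisfies $F(x_0)-F^*\leq\Delta$, where $\Delta>0$.
\end{enumerate}
\end{assumption}

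\noindent A \textit{call to $f$} at $x\in Q$ returns $f(x),\dots,D^pf(x)$, and a \textit{call to $g$} returns $g(x),\dots,D^qg(x)$. Computations involving only $\psi$ and stored Taylor polynomials are not counted. For $M_p>L_p^f$, $M_q>L_q^g$ and a center $u\in Q$, put
\begin{align*}
m^f(y;u)&=T_p^f(y;u)+\frac{M_p}{(p+1)!}\|y-u\|^{p+1},\\
m^g(y;u)&=-T_q^g(y;u)+\frac{M_q}{(q+1)!}\|y-u\|^{q+1}.
\end{align*}
These models equal $f(u)$ and $-g(u)$ at $y=u$. By \eqref{eq:tay0}, for all $y\in Q$,
\begin{equation}
\label{eq:slack}
\begin{aligned}
m^f(y;u)-f(y)&\geq\frac{M_p-L_p^f}{(p+1)!}\|y-u\|^{p+1},\\
m^g(y;u)+g(y)&\geq\frac{M_q-L_q^g}{(q+1)!}\|y-u\|^{q+1}.
\end{aligned}
\end{equation}
HO-DC centers both models at the current iterate. We keep two centers, $x_k^f$ and $x_k^g$, and move only the one whose model has the larger bound on its gradient error.

\begin{center}
\fbox{\parbox{11.3cm}{
\textbf{Algorithm LHO-DC}

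\smallskip
Given $x_0\in Q$, $M_p>L_p^f$ and $M_q>L_q^g$, set $x_0^f=x_0^g=x_0$. For $k\geq0$:

\smallskip
Step 1: with $m_k(y)=m^f(y;x_k^f)+m^g(y;x_k^g)+\psi(y)$, find $x_{k+1}$ such that
\begin{equation}
\label{eq:sub}
0\in\partial m_k(x_{k+1}),\qquad m_k(x_{k+1})\leq m_k(x_k).
\end{equation}
Step 2: compute $e_k=e_k^f+e_k^g$, where
\[
e_k^f=\frac{M_p+L_p^f}{p!}\|x_{k+1}-x_k^f\|^p,\quad
e_k^g=\frac{M_q+L_q^g}{q!}\|x_{k+1}-x_k^g\|^q.
\]
Step 3: if $e_k^f\geq e_k^g$, set $x_{k+1}^f=x_{k+1}$, $x_{k+1}^g=x_k^g$ (an \textit{$f$-step}).\\
Otherwise set $x_{k+1}^f=x_k^f$, $x_{k+1}^g=x_{k+1}$ (a \textit{$g$-step}).
}}
\end{center}

\noindent After one initial call to each oracle, an $f$-step costs one call to $f$ and a $g$-step costs one call to $g$. Sums of upper models with different centers are used in incremental majorization-minimization \cite{Mai:15,LupNec:24}, where the model to renew is drawn at random. Outdated derivatives are also reused in \cite{CheGia:18,DoiCha:23}. In our method it is the test in Step 3 that separates the two complexities.

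\medskip
\noindent Step 1 is well defined. Indeed, $m_k$ is lower semicontinuous, and it is coercive by \eqref{eq:slack} and $F\geq F^*$. So it has a minimizer, which satisfies \eqref{eq:sub}. The subproblem is convex if $q=1$ and $M_p\geq pL_p^f$. For $q\geq2$ it may be nonconvex, as in HO-DC, but \eqref{eq:sub} does not require a global solution.

\section{Convergence analysis for LHO-DC algorithm}
The values $F(x_k)$ need not be monotone. As in \cite{Mai:15}, we measure progress by the model values $P_k=m_k(x_k)$. Define
\[
c_f=\frac{M_p-L_p^f}{(p+1)!}\bigg(\frac{p!}{2(M_p+L_p^f)}\bigg)^{\frac{p+1}p},\quad
c_g=\frac{M_q-L_q^g}{(q+1)!}\bigg(\frac{q!}{2(M_q+L_q^g)}\bigg)^{\frac{q+1}q}.
\]

\begin{theorem}
\label{th:descent}
Under Assumption \ref{as:1}, the iterates of LHO-DC satisfy, for all $k\geq0$:
\begin{enumerate}
\item $S_F(x_{k+1})\leq e_k$.
\item $P_k-P_{k+1}\geq c_fe_k^{(p+1)/p}$ at an $f$-step, and $P_k-P_{k+1}\geq c_ge_k^{(q+1)/q}$ at a $g$-step. Moreover, $F^*\leq F(x_k)\leq P_k\leq P_0=F(x_0)$.
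\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sub}, the vector $\zeta_{k+1}=-\nabla m^f(x_{k+1};x_k^f)-\nabla m^g(x_{k+1};x_k^g)$ lies in $\partial\psi(x_{k+1})$. From \eqref{eq:tay1},
\[
\|\nabla f(x_{k+1})-\nabla m^f(x_{k+1};x_k^f)\|\leq e_k^f,\quad
\|\nabla g(x_{k+1})+\nabla m^g(x_{k+1};x_k^g)\|\leq e_k^g.
\]
Therefore
\begin{equation}
\label{eq:res}
\|\nabla f(x_{k+1})-\nabla g(x_{k+1})+\zeta_{k+1}\|\leq e_k,
\end{equation}
which is the first claim. At an $f$-step the model of $g$ is unchanged, and the model of $f$ becomes exact at $x_{k+1}$. Hence, by \eqref{eq:sub} and \eqref{eq:slack},
\begin{align*}
P_k-P_{k+1}&\geq m_k(x_{k+1})-m_{k+1}(x_{k+1})=m^f(x_{k+1};x_k^f)-f(x_{k+1})\\
&\geq\frac{M_p-L_p^f}{(p+1)!}\|x_{k+1}-x_k^f\|^{p+1}=c_f(2e_k^f)^{\frac{p+1}p}\geq c_fe_k^{\frac{p+1}p}.
\end{align*}
The last inequality uses $e_k^f\geq e_k^g$. At a $g$-step the same computation applies, with the second line of \eqref{eq:slack} and $e_k^g>e_k^f$. Finally, \eqref{eq:slack} gives $P_k\geq F(x_k)$, and both models are exact at $x_0$.
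\qed
\end{proof}

\noindent Each call is thus paid for by a decrease that involves only the order and the constants of the function called. This gives the following improvement of \eqref{eq:old}.

\begin{theorem}
\label{th:rate}
Let Assumption \ref{as:1} hold. Suppose that the first $k\geq1$ iterations of LHO-DC consist of $k_f$ $f$-steps and $k_g$ $g$-steps. Then, with the convention $1/0=\infty$,
\begin{equation}
\label{eq:rate}
\min_{i=1:k}S_F(x_i)\leq\min\bigg\{\Big(\frac{\Delta}{c_fk_f}\Big)^{\frac p{p+1}},\Big(\frac{\Delta}{c_gk_g}\Big)^{\frac q{q+1}}\bigg\}.
\end{equation}
With $M_p=2pL_p^f$ and $M_q=2qL_q^g$, stopping as soon as $e_k\leq\epsilon$ yields an $\epsilon$-stationary point after $\cO(1+\cA)$ calls to $f$ and $\cO(1+\cB)$ calls to $g$. If the algorithm is not stopped, then $S_F(x_k)\to0$ and all limit points of $(x_k)_{k\geq0}$ are stationary. A limit point exists if $F$ is coercive.
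\end{theorem}

\begin{proof}
Let $\bar e=\min_{i<k}e_i$. Summing the decreases in Theorem \ref{th:descent} gives
\begin{equation}
\label{eq:budget}
k_fc_f\,\bar e^{\frac{p+1}p}+k_gc_g\,\bar e^{\frac{q+1}q}\leq P_0-P_k\leq\Delta.
\end{equation}
Since $\min_{i=1:k}S_F(x_i)\leq\bar e$, this proves \eqref{eq:rate}. As long as $\bar e>\epsilon$, inequality \eqref{eq:budget} gives $k_f\leq\Delta c_f^{-1}\epsilon^{-(p+1)/p}$ and $k_g\leq\Delta c_g^{-1}\epsilon^{-(q+1)/q}$. For the stated parameters, $c_f^{-1}$ is $(L_p^f)^{1/p}$ times a constant depending on $p$, and likewise for $c_g^{-1}$. The two counts follow.

The sequence $P_k$ converges, so $e_k\to0$ and $S_F(x_k)\to0$. If $x_{k_j}\to\bar x$, then $\bar x\in Q$, and \eqref{eq:res} gives $\zeta_{k_j}\to\nabla g(\bar x)-\nabla f(\bar x)$. The graph of $\partial\psi$ is closed, so $S_F(\bar x)=0$. If $F$ is coercive, the iterates are bounded because $F(x_k)\leq F(x_0)$.
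\qed
\end{proof}

\noindent Since $\max(k_f,k_g)\geq k/2$, the rate in terms of iterations is $\cO(k^{-\frac{\min(p,q)}{\min(p,q)+1}})$, which is faster than \eqref{eq:old} whenever $p\neq q$. \textit{The main gain in \eqref{eq:rate} is that each oracle has the rate it would have if its function were the only unknown term.}

\section{Fast HO-DC algorithm}
The analysis above did not use the convexity of $f$ and $g$. We now use it to save further calls to $f$ when $\rho$ is small. In this section $\rho<\infty$ and $L=L_p^f$.

Let $\Phi=f+\chi$, where $\chi$ is a known, lower semicontinuous, $\mu$-strongly convex function with domain $Q$, and $\mu>0$. For $y\in Q$ and $\lambda\geq0$, the \textit{tensor step} $\mathcal T(\Phi,y,\lambda)$ returns the triple $(t,\bar\lambda,G)$ given by
\begin{align*}
&t=\arg\min_x\;T_p^f(x;y)+\frac{2L}{p+1}\|x-y\|^{p+1}+\frac\lambda2\|x-y\|^2+\chi(x),\\
&\bar\lambda=\lambda+2L\|t-y\|^{p-1},\qquad G=\nabla f(t)-\nabla T_p^f(t;y)-\bar\lambda(t-y),
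\end{align*}
where $0^0=1$. The subproblem is strongly convex, because $2\,p!\geq p$. Its objective majorizes $\Phi$ and equals $\Phi(y)$ at $y$. This fact, the optimality condition and \eqref{eq:tay1} give
\begin{equation}
\label{eq:step}
\Phi(t)\leq\Phi(y),\quad G\in\partial\Phi(t),\quad
\|G+\bar\lambda(t-y)\|\leq L\|t-y\|^p\leq\frac{\bar\lambda}2\|t-y\|.
\end{equation}

\noindent Our inner procedure is a Monteiro--Svaiter scheme \cite{MonSva:13} with the momentum damping of Carmon et al.\ \cite{CarHau:22}; another way to avoid the line search is given in \cite{KovGas:22}. We need a composite version that stays in $Q$ and makes progress even when the minimizer is far away, so we give the full proof.

\begin{center}
\fbox{\parbox{11.3cm}{
\textbf{Procedure ACC$(\Phi,z,\mu,r)$}

\smallskip
Set $N=\big\lceil(32Lr^{p-1}/\mu)^{2/(3p+1)}\big\rceil$, $A_0=1/\mu$ and $w_0=v_0=z$.\\
For $j=0,\dots,11N-1$ compute
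\begin{align*}
&y_j=\frac{Nw_j+v_j}{N+1},\quad \lambda_j=\frac{N(N+1)}{A_j},\quad (t_j,\bar\lambda_j,G_j)=\mathcal T(\Phi,y_j,\lambda_j),\\
&a_j=\frac{N+1}{\bar\lambda_j},\quad A_{j+1}=A_j+a_j,\quad v_{j+1}=\Pi_Q(v_j-a_jG_j),
\end{align*}
and let $w_{j+1}$ minimize $\Phi$ over $\{w_j,t_j\}$. Return $w_{11N}$.
}}
\end{center}

\noindent The procedure calls $f$ only at the points $y_j,t_j\in Q$, hence at most $22N$ times.

\begin{lemma}
\label{lem:acc}
For $z\in Q$ and $r>0$, the output $z^+$ of ACC$(\Phi,z,\mu,r)$ satisfies
\[
\Phi(z^+)\leq\bar\Phi+\frac{\mu r^2}{16},\qquad\text{where }\;\bar\Phi=\max\Big\{\Phi^*,\;\Phi(z)-\frac{\mu r^2}2\Big\}.
\]
\end{lemma}

\begin{proof}
We first find $u\in Q$ with $\Phi(u)\leq\bar\Phi$ and $\|u-z\|\leq r$. Let $\delta=\Phi(z)-\Phi^*$. If $\delta\leq\mu r^2/2$, take $u=z^*$ and use \eqref{eq:growth}. Otherwise take $u=z+\tau(z^*-z)$ with $\tau=\mu r^2/(2\delta)<1$. Then $\Phi(u)\leq\Phi(z)-\tau\delta=\bar\Phi$ and $\|u-z\|^2\leq2\tau^2\delta/\mu\leq r^2$.

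Put $d_j=t_j-y_j$ and
\[
E_j=A_j(\Phi(w_j)-\bar\Phi)+\tfrac12\|v_j-u\|^2,
\]
so that $E_0\leq r^2$. Since $\bar\lambda_j\geq\lambda_j$, we have $Na_j\leq A_j$. The choice of $w_{j+1}$ therefore gives
\[
A_{j+1}\Phi(w_{j+1})\leq(A_j-Na_j)\Phi(w_j)+(N+1)a_j\Phi(t_j).
\]
Using $\Phi(u)\leq\bar\Phi$ and $G_j\in\partial\Phi(t_j)$, we obtain
\begin{align*}
&A_{j+1}(\Phi(w_{j+1})-\bar\Phi)-A_j(\Phi(w_j)-\bar\Phi)\\
&\qquad\leq a_j\big[N(\Phi(t_j)-\Phi(w_j))+\Phi(t_j)-\Phi(u)\big]\\
&\qquad\leq a_j\langle G_j,(N+1)t_j-Nw_j-u\rangle
=a_j\langle G_j,(N+1)d_j+v_j-u\rangle.
\end{align*}
The projection is nonexpansive, so
\[
\tfrac12\|v_{j+1}-u\|^2-\tfrac12\|v_j-u\|^2\leq-a_j\langle G_j,v_j-u\rangle+\tfrac12a_j^2\|G_j\|^2.
\]
Adding these inequalities and using $N+1=a_j\bar\lambda_j$ and \eqref{eq:step}, we get
\begin{equation}
\label{eq:pot}
E_{j+1}-E_j\leq\frac{a_j^2}2\big(\|G_j+\bar\lambda_jd_j\|^2-\bar\lambda_j^2\|d_j\|^2\big)\leq-\frac38(N+1)^2\|d_j\|^2.
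\end{equation}

Suppose that $\Phi(w_{11N})-\bar\Phi>\mu r^2/16$. Then $0<E_{11N}\leq r^2$. It follows that $A_j\leq A_{11N}<16/\mu$ for all $j$, and, by \eqref{eq:pot}, that $\sum_j\|d_j\|^2\leq8r^2/(3N^2)$. So at most $8N/3$ indices have $\|d_j\|>rN^{-3/2}$, and at least $8N$ indices do not. For each of the latter, the definition of $N$ gives
\[
2L\|d_j\|^{p-1}\leq2Lr^{p-1}N^{-\frac{3(p-1)}2}\leq\frac{\mu N^2}{16}\leq\lambda_j.
\]
Thus $\bar\lambda_j\leq2\lambda_j$ and $a_j\geq A_j/(2N)$ for these indices. Consequently $A_{11N}\geq(1+\frac1{2N})^{8N}/\mu\geq16/\mu$, a contradiction.
\qed
\end{proof}

\noindent The outer method is a proximal DCA in which $\nabla g$ is read from a stored Taylor polynomial. By Lemma \ref{lem:acc}, each iteration either makes a fixed decrease or shows that the current point nearly solves its subproblem. In the second case we finish with accumulative regularization, a technique of \cite{All:18,LanOuy:23} that was extended to tensor methods in \cite{JiLan:25}. Set
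\[
\mu=\rho+\frac{\epsilon^2}\Delta,\qquad r=\frac\epsilon{8\mu},\qquad \mu_s=2^s\mu,\qquad r_s=4^{-s}r,
\]
and let $\bar s\geq1$ be the smallest integer with $3L(2r_{\bar s})^p\leq\epsilon/8$.

\begin{center}
\fbox{\parbox{11.3cm}{
\textbf{Algorithm FHO-DC}

\smallskip
Given $x_0\in Q$, set $k=0$ and $x^g=x_0$, and call $g$ at $x^g$.

\smallskip
Step 1: if $L_q^g\|x_k-x^g\|^q>\epsilon/32$, set $x^g=x_k$ and call $g$ there.\\
In either case put $\xi_k=\nabla T_q^g(x_k;x^g)$.

\smallskip
Step 2: put $z_0=x_k$ and $\Phi_0=f+\psi-\langle\xi_k,\cdot\rangle+\frac\mu2\|\cdot-z_0\|^2$.\\
Compute $z_1=\text{ACC}(\Phi_0,z_0,\mu,r)$.

\smallskip
Step 3: if $\Phi_0(z_1)\leq\Phi_0(z_0)-\frac7{16}\mu r^2$, set $x_{k+1}=z_1$, increase $k$ by one and return to Step 1.

\smallskip
Step 4: for $s=1,\dots,\bar s$, put $\Phi_s=\Phi_{s-1}+\frac{\mu_s}2\|\cdot-z_s\|^2$ and, if $s<\bar s$, compute $z_{s+1}=\text{ACC}(\Phi_s,z_s,\mu_s,r_s)$.\\
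Output the point $\hat x$ produced by $\mathcal T(\Phi_{\bar s},z_{\bar s},0)$.
}}
\end{center}

\begin{theorem}
\label{th:fast}
Let Assumption \ref{as:1} hold with $\rho<\infty$. Then FHO-DC outputs a point with $S_F(\hat x)\leq\epsilon$. It makes $\cO\big(1+\cW+\cA^\theta(1+\cW)^{1-\theta}\big)$ calls to $f$ and $\cO(1+\min\{\cB,\cW\})$ calls to $g$.
\end{theorem}

\begin{proof}
\textit{Calls to $g$.} Step 1 and \eqref{eq:tay1} ensure that
\begin{equation}
\label{eq:xi}
\|\xi_k-\nabla g(x_k)\|\leq\epsilon/32=\mu r/4.
\end{equation}
Suppose that the test in Step 3 succeeds, and let $\delta_k=\|x_{k+1}-x_k\|$. Convexity of $g$ and \eqref{eq:xi} give $g(x_{k+1})-g(x_k)\geq\langle\xi_k,x_{k+1}-x_k\rangle-\mu r\delta_k/4$. Hence
\[
F(x_k)-F(x_{k+1})\geq\frac7{16}\mu r^2+\frac\mu2\delta_k^2-\frac{\mu r}4\delta_k
\geq\frac{\mu r}4(r+\delta_k)=\frac\epsilon{32}(r+\delta_k),
\]
where we used $\delta_k^2/2+r^2/8\geq r\delta_k/2$. Summing, we bound the number $\bar k$ of successful tests and the length of the path:
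\[
\bar k\leq\frac{32\Delta}{\epsilon r}=256(1+\cW),\qquad \sum_{k<\bar k}\delta_k\leq\frac{32\Delta}\epsilon.
\]
Between two consecutive calls to $g$, the path gains length more than $(\epsilon/(32L_q^g))^{1/q}$. So $g$ is called at most $1+\min\{32^{1+1/q}\cB,\bar k\}$ times.

\smallskip
\textit{Stationarity of the output.} Consider the iteration $k=\bar k$, at which the test fails. We claim that
\begin{equation}
\label{eq:gaps}
\Phi_s(z_s)-\Phi_s^*\leq\mu_sr_s^2/2,\qquad s=0,\dots,\bar s.
\end{equation}
If this were false for $s=0$, Lemma \ref{lem:acc} would make the test succeed. Assume it holds for some $s<\bar s$. The function $\Phi_s-f$ is $\mu_s$-strongly convex, so Lemma \ref{lem:acc} gives
\begin{equation}
\label{eq:gaps2}
\Phi_s(z_{s+1})-\Phi_s^*\leq\mu_sr_s^2/16=\mu_{s+1}r_{s+1}^2/2.
\end{equation}
Since $\Phi_{s+1}\geq\Phi_s$, with equality at $z_{s+1}$, the claim follows for $s+1$.

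By \eqref{eq:growth}, \eqref{eq:gaps} and \eqref{eq:gaps2}, the points $z_s$ and $z_{s+1}$ lie within $r_s$ and $r_s/2$ of the minimizer of $\Phi_s$, respectively. Thus $\|z_{s+1}-z_s\|\leq3r_s/2$. In the same way, $\Phi_{\bar s}(\hat x)\leq\Phi_{\bar s}(z_{\bar s})$ gives $\|\hat x-z_{\bar s}\|\leq2r_{\bar s}$. Since $3r_s/2+2r_{s+1}=2r_s$, backward induction yields
\[
\|\hat x-z_s\|\leq2r_s,\qquad s=0,\dots,\bar s.
\]
By \eqref{eq:step} with $\lambda=0$, there is $G\in\partial\Phi_{\bar s}(\hat x)$ with $\|G\|\leq3L(2r_{\bar s})^p\leq\epsilon/8$. The vector
\[
G-\sum_{s=0}^{\bar s}\mu_s(\hat x-z_s)+\big(\xi_k-\nabla g(x_k)\big)+\big(\nabla g(x_k)-\nabla g(\hat x)\big)
\]
belongs to $\nabla f(\hat x)-\nabla g(\hat x)+\partial\psi(\hat x)$. Therefore
\[
S_F(\hat x)\leq\frac\epsilon8+4\mu r+\frac\epsilon{32}+2\rho r\leq\frac{29}{32}\epsilon.
\]

\textit{Calls to $f$.} Put $\kappa=\cA/(1+\cW)=8r(L/\epsilon)^{1/p}$. Then $32Lr^{p-1}/\mu=256(\kappa/8)^p$. Replacing $(\mu,r)$ by $(\mu_s,r_s)$ multiplies this quantity by $2^{-(2p-1)s}$. Since $2(2p-1)/(3p+1)\geq1/2$, the corresponding value $N_s$ of $N$ satisfies
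\[
N_s\leq1+16\kappa^\theta2^{-s/2}.
\]
The inequality defining $\bar s$ holds as soon as $4^{\bar s}\geq6\kappa$, so $\bar s=\cO(1+\kappa^\theta)$. The number of calls to $f$ is thus at most
\[
22(\bar k+1)N_0+22\sum_{s=1}^{\bar s-1}N_s+2=\cO\big((1+\cW)(1+\kappa^\theta)\big),
\]
which is the stated bound.
\qed
\end{proof}

\noindent Combining the two algorithms gives the upper half of our main result.

\begin{theorem}
\label{th:upper}
Let Assumption \ref{as:1} hold and $\epsilon>0$. There is a deterministic method which, given $L_p^f,L_q^g,\rho,\Delta$ and $\epsilon$, finds an $\epsilon$-stationary point using $\cO(1+\cN_f)$ calls to $f$ and $\cO(1+\cN_g)$ calls to $g$.
\end{theorem}

\begin{proof}
\textit{Case 1}: $\cA>1+\cW$. Then $\rho<\infty$ and $\cN_f=\cA^\theta(1+\cW)^{1-\theta}\geq1+\cW$, so Theorem \ref{th:fast} applies.

\textit{Case 2}: $\cA\leq1+\cW$. Then $\cN_f=\cA$. If $\cB\leq\cW$, use Theorem \ref{th:rate}. If $\cB>\cW$, use Theorem \ref{th:rate} with $q$ replaced by $1$ and $L_q^g$ replaced by $\rho+\epsilon^2/\Delta$. This replaces $\cB$ by $1+\cW$.
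\qed
\end{proof}

\section{Lower complexity bounds}
A \textit{randomized method} knows $n$, $\psi$, $x_0$, $\epsilon$ and the constants in Assumption \ref{as:1}. Its choice of oracle, its query points, its decision to stop and its output are measurable functions of a random seed and of the earlier answers. We place no other restriction on it.

Our hard function is a chain with a separable potential, as in \cite{CarDuc:21}; convex chains for higher-order oracles appear in \cite{ArjSha:19}. We hide it by a random rotation and a truncation of large queries, following \cite{WooSre:16,CarDuc:20}. Two features adapt the chain to our purpose. Its links are convex and flat near zero, so they reveal nothing there and add no negative curvature. They also contain a discount factor $\gamma<1$, which makes the lower bound on the gradient independent of the length of the chain.

\medskip
\noindent Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
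\[
\phi(t)=\int_0^t\sigma(s)\,ds,\qquad V(t)=\int_t^\infty\sigma(s)\sigma(3-s)\,ds.
\]
The function $\phi$ is convex, vanishes on $(-\infty,1/2]$ and satisfies $0\leq\phi(t)\leq|t|$. The function $V$ is constant on $(-\infty,1/2]$ and satisfies $0\leq V\leq2$ and $-1\leq V'\leq0$, with $V'=-1$ on $[1,2]$. Each derivative of positive order of $\phi$ and $V$ is bounded. Given integers $\nu,K\geq1$, set
\[
J=\nu K,\quad \ell=3K,\quad \gamma=1-\frac1\ell,\quad \eta=\frac1{18\ell^2},\quad
\beta=\begin{cases}0&\text{if }\nu=1,\\1&\text{if }\nu>1.\end{cases}
\]
With the convention $z_0=2\ell$, define
\[
h(z)=\sum_{i=1}^J\Big[\phi(\gamma z_{i-1}-z_i)+\beta V(z_i/\ell)\Big],\qquad z\in\rset^J.
\]

\noindent The map $\pi_1(x)=\sigma(2-\|x\|^2)x$ on $\rset^n$ is the identity on the unit ball and vanishes for $\|x\|\geq2$. It satisfies $\|\pi_1(x)\|\leq2$, and each of its derivatives is bounded independently of $n$. Let $\Lambda\geq1$ bound the first two. Put $R=3\Lambda\sqrt J/\eta$ and $\pi(x)=R\pi_1(x/R)$. For a matrix $U=[u_1,\dots,u_J]\in\rset^{n\times J}$ with orthonormal columns, let
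\[
H_U(x)=h\big(U^T\pi(x)\big)+\frac\eta2\|x\|^2.
\]

\begin{lemma}
\label{lem:hard}
There are constants $C_j\geq1$, independent of $\nu,K,n$ and $U$, such that:
\begin{enumerate}
\item $H_U$ is nonnegative and coercive, and $H_U(0)\leq8J$.
\item For all $x$, $\|D^{j+1}H_U(x)\|\leq C_j$ for $j\geq1$, and $\nabla^2H_U(x)\succeq-\beta C_1K^{-2}I$.
\item If $|\langle u_J,\pi(x)\rangle|<1/4$, then $\|\nabla H_U(x)\|>1/(16\sqrt K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $h\geq0$ and $h(0)\leq2\ell+2J\leq8J$.

For the second, put $s_i=\sigma(\gamma z_{i-1}-z_i)\in[0,1]$, $s_{J+1}=0$, and $\omega_i=-\beta V'(z_i/\ell)/\ell\in[0,1/\ell]$. Then
\begin{equation}
\label{eq:partial}
-\partial_ih(z)=s_i-\gamma s_{i+1}+\omega_i,
\end{equation}
so $\|\nabla h(z)\|\leq2\sqrt J$. For $j\geq2$ and $d\in\rset^J$, with $d_0=0$, we have $\sum_i|d_i|^j\leq\|d\|^j$ and $\sum_i|\gamma d_{i-1}-d_i|^j\leq2^j\|d\|^j$. Hence
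\[
\|D^jh(z)\|\leq2^j\|\phi^{(j)}\|_\infty+\|V^{(j)}\|_\infty .
\]
Also, $\|D^i\pi(x)\|$ is at most $R^{1-i}$ times a constant depending on $i$. Expand $D^{j+1}(h\circ U^T\pi)$ by the chain rule, for $j\geq1$. Since $R\geq1$, the terms containing a derivative of $h$ of order at least two are bounded by constants depending on $j$. The remaining term contains $\nabla h$ and $D^{j+1}\pi$, and it is bounded by a constant times $\sqrt J/R^j\leq1$. This bounds $D^{j+1}H_U$. Since $\phi$ is convex, $\nabla^2h\succeq-\beta\|V''\|_\infty\ell^{-2}I$. Therefore
\[
\nabla^2H_U(x)\succeq\Big(-\frac{\beta\Lambda^2\|V''\|_\infty}{\ell^2}-\frac{2\Lambda\sqrt J}R+\eta\Big)I
\succeq-\frac{\beta\Lambda^2\|V''\|_\infty}{\ell^2}I,
\]
and the second claim follows after enlarging $C_1$.

We turn to the third claim. If $\|x\|\geq R$, then $\|\nabla H_U(x)\|\geq\eta R-2\Lambda\sqrt J\geq1$. So let $\|x\|<R$, in which case $\pi$ is the identity near $x$. Put $z=U^Tx$ and
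\[
\zeta=U^T\nabla H_U(x)=\nabla h(z)+\eta z.
\]
Let $b\in\{0,\dots,J\}$ be the largest index with $z_b\geq2\ell$. Since $z_J<1/4$, we have $b<J$. For $b<a\leq J$, multiply \eqref{eq:partial} by $\gamma^{i-a}$ and sum over $i\geq a$. The terms in $s_i$ telescope, and we get
\begin{equation}
\label{eq:cert}
\Sigma_a:=s_a+\sum_{i=a}^J\gamma^{i-a}\omega_i=\sum_{i=a}^J\gamma^{i-a}(\eta z_i-\zeta_i)\leq\frac19+\sqrt\ell\,\|\zeta\|.
\end{equation}
The inequality uses $z_i<2\ell$ for $i>b$, the bounds $\sum_{i\geq0}\gamma^{2i}\leq\sum_{i\geq0}\gamma^i=\ell$, and $2\eta\ell^2=1/9$.

We show that $\Sigma_a\geq2/9$ for some $a>b$. This is clear if $s_a=1$ for some $a>b$. Otherwise $z_i>\gamma z_{i-1}-1$ for all $i>b$. Since $\gamma(2\ell-3j)-1\geq2\ell-3(j+1)$ for $j\geq0$, induction gives
\[
z_{b+j}\geq2\ell-3j,\qquad 0\leq j\leq J-b.
\]
As $z_J<\ell$, it follows that $J-b>K$. In particular $\nu>1$ and $\beta=1$. For $1\leq j\leq K$ we then have $z_{b+j}\in[\ell,2\ell)$, so $\omega_{b+j}=1/\ell$. We also have $\gamma^{j-1}\geq1-K/\ell=2/3$. Thus $\Sigma_{b+1}\geq2K/(3\ell)=2/9$. Now \eqref{eq:cert} yields
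\[
\|\nabla H_U(x)\|\geq\|\zeta\|\geq\frac1{9\sqrt{3K}}>\frac1{16\sqrt K},
\]
as claimed.
\qed
\end{proof}

\noindent The next lemma says that the columns of $U$ are discovered one per call. The argument is the standard one of \cite{WooSre:16,CarDuc:20}.

\begin{lemma}
\label{lem:random}
Let $n\geq J+256R^2J^2$, and let $U$ be uniformly distributed over the $n\times J$ matrices with orthonormal columns. For $j=1,\dots,J$, let $y_j$ be a measurable function of a seed independent of $U$ and of the values and derivatives of $H_U$ at $y_1,\dots,y_{j-1}$. Then, with probability at least $3/4$, we have $\|\nabla H_U(y_j)\|>1/(16\sqrt K)$ for all $j\leq J$.
\end{lemma}

\begin{proof}
We may fix the seed. Let $h_j$ be obtained from $h$ by replacing each summand of index $i>j$ with the constant $\beta V(0)$. Let $H_j$ be defined like $H_U$, with $h_j$ in place of $h$. Then $H_j$ depends only on $u_1,\dots,u_j$. Since $\phi$ and $V$ are constant on $(-\infty,1/2]$, the functions $H_j$ and $H_U$ coincide on the open set
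\[
O_j=\{x:\;|\langle u_i,\pi(x)\rangle|<1/4\;\text{ for all }i\geq j\}.
\]
Let $\tilde y_1,\dots,\tilde y_J$ be the points generated when the $j$th query is answered with $H_j$, for every $j$. (If the rules are undefined on some sequences of answers, extend them by zero.) Then $\tilde y_j$ depends only on $u_1,\dots,u_{j-1}$. Given these vectors, each $u_i$ with $i\geq j$ is uniform on the unit sphere of a subspace of dimension $n-j+1$. Since $\|\pi(\tilde y_j)\|\leq2R$, Chebyshev's inequality gives
\[
\mathbb P\big(|\langle u_i,\pi(\tilde y_j)\rangle|\geq1/4\big)\leq\frac{64R^2}{n-J}\leq\frac1{4J^2}.
\]
By a union bound, with probability at least $3/4$ we have $\tilde y_j\in O_j$ for all $j$. On this event the modified answers are the true ones, so $y_j=\tilde y_j$ for all $j$ by induction. The third claim of Lemma \ref{lem:hard} completes the proof.
\qed
\end{proof}

\noindent We can now prove that neither count in Theorem \ref{th:upper} can be improved.

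\begin{theorem}
\label{th:lower}
For all $p,q\geq1$ there is $c=c(p,q)>0$ with the following property. Let $L_p^f,L_q^g,\Delta,\epsilon>0$ and $\rho\in[0,\infty]$, with $\rho=L_1^g$ if $q=1$, and let $n$ be sufficiently large. Then, for every randomized method:
\begin{enumerate}
\item There is a problem satisfying Assumption \ref{as:1}, with $\psi\equiv0$, on which the probability of returning an $\epsilon$-stationary point within $c\,\cN_f-1$ calls to $f$ is at most $1/4$.
\item There is a problem satisfying Assumption \ref{as:1} on which the probability of returning an $\epsilon$-stationary point within $c\,\cN_g-1$ calls to $g$ is at most $1/4$. Here $\psi\equiv0$ if $p\geq2$, and $\psi$ is a multiple of $\|\cdot\|^2$ if $p=1$.
\end{enumerate}
In both statements the number of calls to the other oracle is unrestricted.
\end{theorem}

\begin{proof}
Let $\Gamma=128\max_{j\in\{1,p,q\}}(32C_j)^{1/j}$ and $c=1/(6\Gamma)$. For integers $\nu,K$ chosen below, take $x_0=0$ and
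\[
F(x)=\alpha H_U(x/\tau),\qquad \alpha=\frac\Delta{8J},\qquad \tau=\frac{\alpha}{16\epsilon\sqrt K}.
\]
By Lemma \ref{lem:hard}, $F$ attains its minimum and $F(0)-F^*\leq\Delta$. We have $\alpha/\tau=16\epsilon\sqrt K$ and $1/\tau=128\epsilon\nu K^{3/2}/\Delta$. Put $\lambda=\Gamma\nu\epsilon^2/(2\Delta)$. The same lemma then gives, for $j\in\{1,p,q\}$ and all $x$,
\begin{equation}
\label{eq:scaled}
\|D^{j+1}F(x)\|\leq\frac\epsilon2\bigg(\frac{\Gamma\epsilon\,\nu K^{\frac{3j+1}{2j}}}\Delta\bigg)^{j},\qquad
\nabla^2F(x)\succeq-\beta\lambda I.
\end{equation}

In each part we split $F$ so that the counted function is $\pm F$ plus a fixed quadratic, and the other two terms do not depend on $U$. A counted call can then be answered by one evaluation of $H_U$ and its derivatives, and the other calls need none. Follow the method until it stops or requests a $J$th counted call. List its counted queries and its output, if any, divide them by $\tau$, and pad the list with zeros to length $J$. Lemma \ref{lem:random} applies to this list. Since $\nabla F(x)=16\epsilon\sqrt K\,\nabla H_U(x/\tau)$, the method returns an $\epsilon$-stationary point within $J-1$ counted calls with probability at most $1/4$. This holds on average over $U$, hence for some fixed $U$. It remains to find admissible splittings with $J\geq c\,\cN_f$ and $J\geq c\,\cN_g$, respectively.

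\smallskip
\textit{Part 1.} If $\cA<\Gamma$, then $c\,\cN_f<1$ and there is nothing to prove. Otherwise take
\[
\nu=\max\Big\{1,\Big\lfloor\frac{\min\{\cA,\cW\}}\Gamma\Big\rfloor\Big\},\qquad
K=\Big\lfloor\Big(\frac{\cA}{\Gamma\nu}\Big)^{\theta}\Big\rfloor.
\]
Note that $\Gamma\nu\leq\cA$, so $K\geq1$. Set
\[
g=\frac{\beta\lambda}2\|\cdot\|^2,\qquad f=F+g,\qquad \psi\equiv0.
\]
Both $f$ and $g$ are convex, by \eqref{eq:scaled}. If $\beta=0$, then $g\equiv0$. If $\beta=1$, then $\Gamma\nu\leq\cW$ and so $\lambda\leq\rho/2$. In both cases $\nabla g$ is $\rho$-Lipschitz, and $D^qg$ is constant for $q\geq2$. Thus $g$ is admissible.

Since $\Gamma\nu K^{1/\theta}\leq\cA$, the bound \eqref{eq:scaled} gives $\|D^{p+1}F\|\leq\frac\epsilon2(\epsilon\cA/\Delta)^p=L_p^f/2$. For $p\geq2$ we have $D^{p+1}f=D^{p+1}F$. For $p=1$ the quadratic adds at most $\lambda\leq\cA\epsilon^2/(2\Delta)=L_1^f/2$. Thus $f$ is admissible.

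Finally, $\nu\geq1$ and $2\nu\geq\min\{\cA,\cW\}/\Gamma$ imply $3\Gamma\nu\geq\min\{\cA,1+\cW\}$. Hence
\[
J=\nu K\geq\frac12\Big(\frac\cA\Gamma\Big)^\theta\nu^{1-\theta}\geq\frac{\cA^\theta\min\{\cA,1+\cW\}^{1-\theta}}{6\Gamma}=c\,\cN_f.
\]

\textit{Part 2.} As before, we may assume $\cN_g\geq\Gamma$. Take $K=1$ and $\nu=\lfloor\cN_g/\Gamma\rfloor$, so that $J\geq\cN_g/(2\Gamma)\geq c\,\cN_g$. By \eqref{eq:scaled} with $j=1$ and $j=q$,
\[
\|\nabla^2F\|\leq\lambda\leq\rho/2,\qquad \|D^{q+1}F\|\leq L_q^g/2.
\]
Set $g=\frac\lambda2\|\cdot\|^2-F$. Then $0\preceq\nabla^2g\preceq2\lambda I$, and $D^{q+1}g=-D^{q+1}F$ for $q\geq2$. So $g$ is admissible. If $p\geq2$, take $f=\frac\lambda2\|\cdot\|^2$ and $\psi\equiv0$. If $p=1$, take $f\equiv0$ and $\psi=\frac\lambda2\|\cdot\|^2$.
\qed
\end{proof}

\noindent The proof needs only a dimension polynomial in $\cN_f$ or $\cN_g$. It remains valid if the oracles return derivatives of all orders. We end with two special classes.

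\begin{remark}
Let $p\geq2$ and $\rho<\infty$. Consider a single function $F$ on $\rset^n$ with $F(x_0)-F^*\leq\Delta$, such that $D^pF$ is $L$-Lipschitz and $F+\frac\rho2\|\cdot\|^2$ is convex. Theorem \ref{th:upper} applies with $g=\frac\rho2\|\cdot\|^2$ and $L_p^f=L$, and the hard function of Part 1 belongs to this class. The complexity of the class is therefore $\Theta(1+\cN_f)$. When $1\leq\cW\leq\cA$, that is, when $\epsilon^2/\Delta\leq\rho\leq L^{1/p}\epsilon^{(p-1)/p}$, this is
\[
\Theta\Big(\Delta\,L^{\frac2{3p+1}}\,\rho^{\frac{p+1}{3p+1}}\,\epsilon^{-\frac{4(p+1)}{3p+1}}\Big).
\]
When $\rho>L^{1/p}\epsilon^{(p-1)/p}$, weak convexity gives no gain in the worst case.
\end{remark}

\begin{remark}
If $p=1$ and only $\psi\equiv0$ is allowed, then Theorems \ref{th:upper} and \ref{th:lower} hold with $\cN_g$ replaced by $\min\{\cA,\cB,\cW\}$. For the lower bound, take $\nu=\lfloor\min\{\cA,\cB,\cW\}/\Gamma\rfloor$ in Part 2. Then $\lambda\leq L_1^f$, and the quadratic can be placed in $f$. For the upper bound, the only new case is $\cA<\min\{\cB,\cW\}$, where $\cN_f=\cA$. Since $g$ is convex, a gradient step with stepsize $1/L_1^f$ decreases $F$ by at least $\|\nabla F\|^2/(2L_1^f)$. So $\cO(1+\cA)$ calls to each oracle suffice.
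\end{remark}

\section{Conclusions}
We have determined, up to factors depending only on the orders, how often each smooth term of a composite DC problem must be evaluated to find an $\epsilon$-stationary point in high dimension. The two optimal counts \eqref{eq:main} are attained together by a deterministic method, and randomization improves neither. Our bounds concern oracle calls with known Lipschitz constants. They do not address the arithmetic cost of the subproblems, nor the local rates under the Kurdyka--\L{}ojasiewicz property studied in \cite{Nec:24}.

\end{document}
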